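# Robust Parametrizations of Discrete Randomized Trials: Construction and Classification

Claude

*Autonomous unpublished manuscript*

**Summary**

We ask which effects admit a likelihood whose maximizer remains consistent, at every value of the effect, however the nuisance parameter is mis-specified. The setting is a randomized trial, possibly sequential, with discrete responses and known allocation probabilities. For any vector of ratios of expectations with a common denominator, we construct such a likelihood, with a nuisance parameter that is variation independent of the effect. The complier average causal effect is an example. We then give a necessary and sufficient condition for such a likelihood to exist locally. Among smooth effects that do not split into orthogonal parts, only three kinds qualify: scalars defined by an unbiased estimating equation, ratios with a common denominator, and mixture weights. The parameters of a two-stage structural nested mean model do not qualify. For the complier effect, a robust parametrization can neither impose the inequalities of the instrumental variable model nor guarantee the coverage of credible intervals.

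*Keywords and Phrases:* Complier Average Causal Effect; Model Mis-Specification; Parameter Orthogonality; Structural Nested Model; Variation Independence.

## 1. INTRODUCTION

Randomization allows a causal effect to be estimated without a correct model for the rest of the data. The g-estimators of Robins (1994), for instance, need only the allocation probabilities and a model for the effect. A Bayesian or maximum likelihood analysis must model everything else as well, and errors in that nuisance model usually bias the effect.

Richardson, Evans and Robins (2011), henceforth RER, studied this problem for binary trials with non-compliance. Building on Rosenblum and van der Laan (2009), they found parametrizations that, under conditions on the working model, preserve consistency *when the intent-to-treat (ITT) null holds*. They also gave conditions for a parametric model to be robust at one given value of an effect. A trial is run in the hope that the null is false, however. We therefore ask when a likelihood can be robust at all values of the effect at once.

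Several parts of the answer are known. For a vector of means, exponential tilting gives a robust likelihood, and is essentially the only way to obtain one (Gourieroux, Monfort and Trognon, 1984). This is the mixed parametrization of Barndorff-Nielsen (1978); see also Fitzmaurice and Laird (1993). A scalar parameter locally has an orthogonal nuisance parameter, whereas a vector generally does not (Cox and Reid, 1987). The resulting curves are the universal least favorable submodels of van der Laan and Gruber (2016). Battey and Reid (2024) give conditions on a parametrization for consistency under a mis-specified nuisance component.

There is a related literature on consistent loss functions that need not be likelihoods. It covers ratios of expectations (Gneiting, 2011; Frongillo and Kash, 2015), and we borrow from it the use of the symmetry of an expected Hessian (Osband, 1985; Fissler and Ziegel, 2016; Dimitriadis, Fissler and Ziegel, 2020). Our main contributions are a global likelihood for ratios and the solution of the integrability condition for vector effects.

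Section 2 defines robustness, and Section 3 illustrates it with the complier effect. Section 4 contains the construction and the classification. Section 5 adds baseline covariates. Section 6 describes three limits on what a robust likelihood can do. The longer proofs are in the appendix.

## 2. BASIC CONCEPTS

### 2.1. *Notation and Randomization*

One observation is $O=(L_0,Z_1,L_1,\dots,Z_m,L_m)$, taking values in a finite product space $\Omega$. The $Z_j$ are assignments and the $L_j$ are measurements. Given the preceding history $h$, the assignment $Z_j$ has a known distribution $c(z\mid h)>0$. We allow $m=0$. A trial is *single-stage* if $m=1$ and $L_0$ is absent.

For a signed measure $q$ and a function $f$ on $\Omega$, write $q[f]=\sum_o q(o)f(o)$. Let $\mathcal C$ be the span of the functions $1_h\{1(Z_j=z)-c(z\mid h)\}$. The positive distributions that agree with the design form the set
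$$\mathcal P=\{p>0:\ p[1]=1,\ p[e]=0\text{ for all }e\in\mathcal C\}.$$
The scores at $p$ form the space $\mathcal S_p$ of functions orthogonal in $L_2(p)$ to $\mathcal C$ and to the constants.

An *effect* is a smooth map $\tau$ from an open set $U\subset\mathcal P$ to $\mathbb R^k$ whose derivative has rank $k$. Two effects are *equivalent near $p$* if they differ there by a local diffeomorphism of $\mathbb R^k$. We write $F$ for the true distribution.

### 2.2. *Robustness*

A *robust parametrization* of $U$ is a diffeomorphism $(t,\eta)\mapsto p_{t,\eta}$ from a product $\mathcal T\times\mathcal H$ onto $U$, with $\tau(p_{t,\eta})=t$, such that
$$t\mapsto F[\log p_{t,\eta}]\ \text{ is uniquely maximized at }\tau(F),\quad\text{for all }F\in U,\ \eta\in\mathcal H.\tag{1}$$
Thus the expected log-likelihood selects the true effect whatever working model is used for $\eta$. Since a working model may consist of a single point, (1) is also necessary for this. We call $\tau$ *locally robust* if every point of $U$ has a neighborhood with a robust parametrization.

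We also need a notion for a single model. Let $(p_\alpha)$ be a smooth submodel of $\mathcal P$, of any dimension, with score $s_\alpha$ and nonsingular information at $p=p_{\alpha_0}$. For $F$ near $p$, the equation $F[s_\alpha]=0$ has a unique root $\alpha(F)$ near $\alpha_0$. The submodel is *robust for $\tau$ at $p$* if $\tau(p_{\alpha(F)})=\tau(F)$ for all $F$ near $p$.

## 3. A MOTIVATING EXAMPLE

Let assignment $Z$, exposure $X$ and response $Y$ be binary, with $p(Z=1)=c$. Under monotonicity and exclusion, the complier average causal effect is (Imbens and Angrist, 1994)
$$\mathrm{CACE}=\frac{p[Y(Z-c)]}{p[X(Z-c)]}.$$
Wang *et al.* (2021) give a variation independent parametrization for this effect. Its maximum likelihood estimator relies on correct nuisance models.

Consider instead the representation
$$p(x,y\mid z)=\rho(x,y)\exp\{(z-c)(\lambda_0+\lambda_1x+\lambda_2y+\kappa xy)\}.$$
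Here $\rho(x,y)=p(x,y\mid Z=1)^c\,p(x,y\mid Z=0)^{1-c}$ is an *unnormalized* geometric mean of the two arms, and $\kappa$ is the three-factor interaction.

Fix $(\rho,\kappa)$. There remain three coefficients and two normalizations, and hence a curve of distributions. The score along this curve is a linear combination of $Z-c$, $X(Z-c)$ and $Y(Z-c)$ with mean zero. Where $\mathrm{CACE}=t$, it is therefore a combination of $Z-c$ and $(Z-c)(Y-tX)$. This is a g-estimating function, so it is unbiased whether or not $(\rho,\kappa)$ is correct.

Theorem 1 shows that the curve attains every value of the effect exactly once, and that the true value is the global maximizer. Table 1 lists some other cases.

**Table 1:** *Robust nuisance parameters in a two-arm trial. In the first two rows $O=(Z,Y)$ and $\pi_z=p(Y=1\mid Z=z)$.*

| Effect | Nuisance parameter |
|---|---|
| Risk difference | $c\operatorname{logit}\pi_1+(1-c)\operatorname{logit}\pi_0$ |
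| Relative risk | $(1-\pi_1)^c(1-\pi_0)^{1-c}$ |
| CACE | $(\rho,\kappa)$ |
| Complier means under both exposures | $\rho$ |

When $c=1/2$, the first entry is equivalent to the odds product of Richardson, Robins and Wang (2017).

## 4. THE GENERAL FRAMEWORK

### 4.1. *Ratios with a Common Denominator*

Let $a_0,\dots,a_k$ be functions on $\Omega$ that are linearly independent modulo $\mathcal C$. On $\mathcal P_+=\{p\in\mathcal P:p[a_0]>0\}$, assumed non-empty, define
$$\tau_j(p)=p[a_j]/p[a_0],\qquad j=1,\dots,k.\tag{2}$$
Put $\mathcal A=\operatorname{span}(a_0,\dots,a_k)+\mathcal C$, and let $\eta(p)$ be the class of $\log p$ in $\mathbb R^\Omega/\mathcal A$. We do not adjoin the constants to $\mathcal A$. Let $\mathcal T=\tau(\mathcal P_+)$, and let $\mathcal H$ be the open convex set of classes that contain a function $\ell$ with $\sum_o e^{\ell(o)}<1$.

**Theorem 1** *The map $(\tau,\eta)$ is a diffeomorphism from $\mathcal P_+$ onto $\mathcal T\times\mathcal H$, and its inverse is a robust parametrization. If $F\in\mathcal P_+$ and $t_0=\tau(F)$, then for all $t$ and $\eta$,*
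$$F[\log p_{t_0,\eta}]-F[\log p_{t,\eta}]=\frac{F[a_0]}{p_{t_0,\eta}[a_0]}\,\mathrm{KL}(p_{t_0,\eta}\,\|\,p_{t,\eta}).\tag{3}$$

*Proof:* Suppose $\tau(p)=\tau(F)$ and $\eta(p)=\eta(p')$. As linear forms on $\mathcal A$, the measures $F$ and $p$ are proportional, with ratio $F[a_0]/p[a_0]$. Since $\log(p/p')\in\mathcal A$,
$$F[\log(p/p')]=\{F[a_0]/p[a_0]\}\,\mathrm{KL}(p\,\|\,p').$$
This gives (3), and hence (1), once the map is known to be bijective. If also $\tau(p')=\tau(p)$, take $F=p'$. The left side is then non-positive, so $p=p'$. Thus the map is injective.

The image lies in $\mathcal T\times\mathcal H$, because $p[e^{-\varepsilon a_0}]<1$ for small $\varepsilon>0$. For surjectivity, fix $F\in\mathcal P_+$ and a positive measure $\mu=e^\ell$ with $\mu[1]<1$. For $r>0$, the function
$$f\mapsto\mu[e^f]-rF[f]$$
is strictly convex and coercive on $\mathcal A$. Its minimizer $f_r$ is continuous in $r$, and $\mu_r=\mu e^{f_r}$ agrees with $rF$ on $\mathcal A$.

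Since $\mu_r[a_0]=rF[a_0]$, the mass $\mu_r[1]$ tends to infinity with $r$. Comparison with $f=0$, together with $f_r\le e^{f_r}$, gives
$$\mu_r[1]\le\mu[1]+rF[f_r]\le\mu[1]+r\mu_r[1]/\min\mu .$$
Hence $\mu_r[1]<1$ for small $r$, and some $\mu_r$ has mass one. This measure belongs to $\mathcal P_+$, has effect $\tau(F)$, and has the nuisance class of $\ell$.

Finally, suppose the derivatives of $\tau$ and $\eta$ vanish along a score $s\in\mathcal S_p$. Then $s\in\mathcal A$ and $p[s]=0$, so $s\in\mathcal C+\operatorname{span}_j\{a_j-\tau_j(p)a_0\}$. Because the derivative of $\tau$ vanishes, $s$ is also orthogonal to this space. So $s=0$. Both $\mathcal P_+$ and $\mathbb R^k\times(\mathbb R^\Omega/\mathcal A)$ have dimension $|\Omega|-1-\dim\mathcal C$, and the inverse function theorem completes the proof. □

### 4.2. *A Necessary and Sufficient Condition*

Suppose that a $k$-dimensional submodel is robust at $p$. Since $\tau$ has rank $k$, the submodel can be indexed locally by $t=\tau(p_\alpha)$, and $\tau(F)$ is then the local root of its expected score equation. The following condition therefore holds on a neighborhood $U$ of $p$.

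**(E)** There are functions $g_t:\Omega\to\mathbb R^k$, smooth in $t\in\tau(U)$, such that for $F\in U$ we have $F[g_t]=0$ if and only if $\tau(F)=t$. At this value of $t$, the matrix $J_F=-F[\partial g_t/\partial t^T]$ is nonsingular.

Thus (E) is necessary for local robustness, and we assume it from now on. It excludes effects with curved level sets, such as the odds ratio between two arms.

Write $U_t=\{p\in U:\tau(p)=t\}$. For $p\in U_t$, let $\tilde g_p$ be the residual of $g_t$ after projection on $\mathcal C$ in $L_2(p)$, and set
$$S_p=p[\tilde g_p\tilde g_p^T],\qquad\Sigma_p=J_p^{-1}S_pJ_p^{-T}.$$
The efficient influence function of $\tau$ is $J_p^{-1}\tilde g_p$, and $\Sigma_p$ is its covariance.

**Lemma 1** *Assume (E), and let $(p_\alpha)$ be robust for $\tau$ at $p_{\alpha_0}$. For $q$ near $p_{\alpha_0}$, put $p=p_{\alpha(q)}$. Then the components of $\tilde g_p$ lie in the span of the scores of the submodel at $p$, and $J_qJ_p^{-1}S_p$ is symmetric.*

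The first conclusion corresponds to Theorem 1 in the appendix of RER. The second uses robustness at neighboring values of the effect.

**Theorem 2** *Under (E), the following are equivalent.*

(i) *The effect $\tau$ is locally robust.*

(ii) *Through every $p\in U$ there passes a $k$-dimensional submodel that is robust at $p$.*

(iii) *The matrix $J_qJ_p^{-1}S_p$ is symmetric whenever $\tau(p)=\tau(q)$.*

(iv) *For each $t$, there are invertible linear changes of $g$ and of $\tau$ after which, for all $q\in U_t$,*
$$J_q=\operatorname{diag}\{S_q^0,\ d_1(q)I,\dots,d_r(q)I\},\qquad S_q=\operatorname{diag}\{S_q^0,S_q^1,\dots,S_q^r\}.\tag{4}$$
*Here the $d_i(q)$ are scalars, corresponding blocks have equal sizes, and either kind of block may be absent.*

*In any robust parametrization, the score for $t$ at $p$ is $J_p^TS_p^{-1}\tilde g_p$. The nuisance parameter is therefore locally unique up to relabeling.*

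### 4.3. *Classification*

The scalar blocks of $J_q$ in (4) behave like common denominators. The block $S_q^0$ corresponds to a different kind of effect.

Let $w=(w_1,\dots,w_k)$ be linearly independent scores at $p$ such that
$$w_je\in\operatorname{span}(w)+\mathcal C\qquad\text{for all }j\text{ and all }e\in\mathcal C.\tag{5}$$
For $F$ near $p$, we call
$$\beta(F)=\arg\max_\beta F[\log(1+\beta^Tw)]\tag{6}$$
a vector of *mixture weights*. It indexes the best approximation to $F$ in the mixture family $p(1+\beta^Tw)$. When $m=0$, condition (5) is vacuous.

Mixture weights are locally robust. By (5), the map
$$(\beta,q)\mapsto q(1+\beta^Tw),\qquad q\in\mathcal P,\quad q[w]=0,\tag{7}$$
takes values in $\mathcal P$ for small $\beta$. It is a local diffeomorphism at $(0,p)$, since the scores for $\beta$ and for $q$ span orthogonal complements in $\mathcal S_p$. Its log-likelihood is additive in $\beta$ and $q$, and strictly concave in $\beta$. Finally, $F=q(1+\beta^Tw)$ satisfies $F[w/(1+\beta^Tw)]=0$, so $\beta(F)=\beta$.

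Say that the level set $U_t$ *splits* if one invertible linear change of $\tau$ makes $\Sigma_q$ block diagonal, with the same two non-empty blocks, for every $q\in U_t$.

**Theorem 3** *Assume (E), that $U$ is connected, and that no level set splits. Then $\tau$ is locally robust if and only if one of the following holds:*

(a) *$k=1$;*

(b) *near each point, $\tau$ is equivalent to a vector of ratios (2) with a common denominator;*

(c) *near each point, $\tau$ is equivalent to a vector of mixture weights (6).*

*Remark:* Effects that split can also be robust. Two complier effects, defined from disjoint pairs of arms in a four-arm trial, satisfy (4) with two blocks. Theorem 2 decides all such cases, but we do not give a list of closed forms for them.

## 5. INCORPORATING COVARIATES

Let $V$ be a baseline covariate with an arbitrary distribution, and suppose the design is the same at every $v$. For an effect of the form (2), we use the conditional likelihood $p_{t(v),\eta(v)}(o)$ of Theorem 1.

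The working models for $t(\cdot)$ and $\eta(\cdot)$ are sets $\mathbb T$ and $\mathbb H$ of measurable functions. We assume that both are compact in the supremum norm, with values in compact subsets of $\mathcal T$ and $\mathcal H$. They need not be finite dimensional.

**Corollary 1** *Let the observations be i.i.d., with $F(\cdot\mid v)\in\mathcal P_+$ for every $v$. Suppose that $t_0(v)=\tau\{F(\cdot\mid v)\}$ belongs to $\mathbb T$. For any prior with full support on $\mathbb T\times\mathbb H$ and any $\delta>0$, the posterior probability that $E|t(V)-t_0(V)|\ge\delta$ tends to zero exponentially fast, almost surely. Every maximum likelihood estimator of $t(\cdot)$ is consistent in the same distance.*

*Proof:* The expected log-likelihood $M(t,\eta)$ is continuous. By (3), $M(t,\eta)<M(t_0,\eta)$ whenever $E|t(V)-t_0(V)|>0$. So its maximum over the compact set where this distance is at least $\delta$ falls short of the overall maximum by some $4\varepsilon>0$.

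The log-likelihood is bounded and uniformly continuous in $(t,\eta)$. Its sample average therefore converges to $M$ uniformly, almost surely, which proves the claim about estimators. The set on which $M$ is within $\varepsilon$ of its maximum has positive prior mass. As in Berk (1966), the posterior probability in question is thus eventually at most a constant times $e^{-n\varepsilon}$. □

The model $\mathbb H$ need bear no relation to the truth, and its best-fitting member need not be unique. Under the ITT null, every model for $\mathrm{CACE}(v)$ that contains zero is correct. The parametrization depends on the allocation probabilities, so the corollary does not conflict with the negative results of Robins and Ritov (1997).

## 6. LIMITS TO PROTECTION FROM MODEL MIS-SPECIFICATION

### 6.1. *Different Denominators and Structural Nested Models*

**Corollary 2** *Let $\tau_j(F)=F[a_j]/F[b_j]$, $j=1,\dots,k$, define an effect near $p$, with positive denominators. If $(\Sigma_p)_{ij}\ne0$, then every submodel that is robust for $\tau$ at $p$, whatever its dimension, is also robust for $F[b_i]/F[b_j]$.*

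*Proof:* Take $g_{t,j}=a_j-t_jb_j$, so that $J_q=\operatorname{diag}(q[b_j])$. The $(i,j)$ entry of $S$ is non-zero near $p$. By Lemma 1, $q[b_i]/p_{\alpha(q)}[b_i]=q[b_j]/p_{\alpha(q)}[b_j]$ for all $q$ near $p$. □

**Example:** Let $O=(Z_1,L,Z_2,Y)$, where both assignments are fair coin tosses, $Y$ is binary, and $L$ has at least two levels. Write $\mu(z_1,l,z_2)$ for the conditional mean of $Y$. The parameters of the saturated structural nested mean model (Robins, 1994) are
$$\tau_{z_1l}=\mu(z_1,l,1)-\mu(z_1,l,0),\qquad\tau_0=4\,p[Y(2Z_1-1)(1-Z_2)].$$
These are ratios with denominators $p(z_1,l)$ and $1$.

The efficient influence function of $\tau_{z_1l}$ is
$$2\,\frac{1(Z_1=z_1,L=l)}{p(z_1,l)}\,(2Z_2-1)(Y-\mu).$$
That of $\tau_0$ is $4(2Z_1-1)(1-Z_2)(Y-\mu)$ plus a function of $(Z_1,L)$. Their covariance is $-4(2z_1-1)\operatorname{var}(Y\mid z_1,l,Z_2=0)$, which never vanishes on $\mathcal P$.

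By Corollary 2, a submodel that is robust for these parameters must reproduce $F(l\mid z_1)$ for every nearby $F$. It must therefore be saturated for the intermediate covariate. This distribution is not a function of $\tau$: a small change in it can be offset by adding a constant to $\mu(z_1,\cdot,\cdot)$. Hence *no open set has a robust parametrization for the structural nested parameters*, although they have robust g-estimators.

If $p(l\mid z_1)$ is adjoined to $\tau$, the enlarged effect is equivalent to a vector of expectations, and Theorem 1 applies with $a_0=1$. So this factor is exactly what must be moved out of the nuisance parameter. By contrast, the mean responses under fixed treatment regimes are already expectations, by inverse probability weighting, and need no enlargement.

### 6.2. *The Instrumental Inequalities*

Return to Section 3, writing $y_1$ for $Y=1$, and so on. RER parametrize the model with exclusion restrictions, defined by
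$$p(y_0,x\mid z)+p(y_1,x\mid1-z)\le1\qquad\text{for all }x,z,\tag{8}$$
and its submodel without Defiers, defined by
$$p(y,x_1\mid z_1)\ge p(y,x_1\mid z_0),\quad p(y,x_0\mid z_1)\le p(y,x_0\mid z_0)\qquad\text{for all }y.\tag{9}$$
The likelihood of Theorem 1 ranges over a larger set. This cannot be avoided.

**Corollary 3** *The interior of (9) has no robust parametrization for the CACE. Neither the interior of (8) nor that of (9) has one for the ITT risk difference.*

*Proof:* Let $U$ be the interior in question, so that $\tau(U)=(-1,1)$. By Theorem 2, the score for $t$ in a robust parametrization belongs to $\mathcal A$. Thus the parameter $\eta$ of Theorem 1 is constant along each of its curves. It follows that $p_{t,\eta}\in U$ for all $\eta\in\eta(U)$ and all $t\in(-1,1)$.

For the CACE we have $1\in\mathcal T$, so by continuity $p_{1,\eta}$ satisfies (9). The denominator of the CACE minus its numerator is proportional to
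$$\{p(y_0,x_1\mid z_1)-p(y_0,x_1\mid z_0)\}+\{p(y_1,x_0\mid z_0)-p(y_1,x_0\mid z_1)\}.$$
Both terms are non-negative, so both vanish at $p_{1,\eta}$. The open set $\eta(U)\subset\mathbb R^5$ then lies in a smooth image of a four-dimensional set, which is impossible.

For the risk difference, $\mathcal A$ consists of functions of $(Y,Z)$, so $\eta$ determines $p(x\mid y,z)$. Both models satisfy (8), and letting $t\to1$ gives $p(x\mid y_0,z_0)+p(x\mid y_1,z_1)\le1$ for each $x$. Summing over $x$ forces equality, which cannot hold throughout an open set. □

### 6.3. *Credible Intervals*

Fix $\eta$ in a robust parametrization. Let $s$ be the score for $t$ at $t=\tau(F)$, and let $H=-F[\partial s/\partial t^T]$. Under standard regularity conditions, the posterior covariance is asymptotically $H^{-1}/n$, while the sampling covariance of its center is $H^{-1}F[ss^T]H^{-1}/n$ (White, 1982; Kleijn and van der Vaart, 2012). Credible intervals for all linear combinations of $t$ then have at least their nominal asymptotic coverage exactly when
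$$F[ss^T]\le H\tag{10}$$
in the positive semidefinite order.

**Theorem 4** *If a robust parametrization satisfies (10) for all $F$ and $\eta$, then $\tau$ is equivalent near each point to a vector of mixture weights. Conversely, the parametrization (7) satisfies (10) with equality.*

In a single-stage trial, (5) implies that $w_j1(Z=z)\in\operatorname{span}(w)+\mathcal C$. This function is also a score at $p$, so it lies in $\operatorname{span}(w)$. We may therefore choose each $w_j$ to be supported in one arm, and each weight then depends on that arm alone.

Consequently, in such a trial, every robust parametrization of a scalar contrast between arms violates (10) for some $F$ and $\eta$. Its credible intervals need a sandwich correction if they are to be valid under every mis-specification.

## APPENDIX

Assume (E). Let $\mathcal W_t=\operatorname{span}(g_t)+\mathcal C$, and let $\Lambda_t$ be the space of signed measures that annihilate $\mathcal W_t$. The positive multiples of the members of $U_t$ form an open subset of $\Lambda_t$. Hence
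$$q[f]=0\text{ for all }q\in U_t\quad\Longleftrightarrow\quad f\in\mathcal W_t.\tag{11}$$
With $t$ fixed, we extend $J_q$ linearly to all $q\in\Lambda_t$.

The derivative of $\tau$ along $s\in\mathcal S_p$ is $J_p^{-1}p[\tilde g_ps]$. Since $\tau$ has rank $k$, the matrix $S_p$ is positive definite. Also, for $p\in U_t$,
$$\mathcal W_t\cap\mathcal S_p=\operatorname{span}(\tilde g_p).\tag{12}$$

To *normalize at $p\in U_t$* is to subtract a fixed element of $\mathcal C^k$ from $g$, and change $g$ and $\tau$ linearly, so that $g_t=\tilde g_p$ and $S_p=J_p=I$. These operations preserve condition (iii) of Theorem 2.

### A.1. *Proof of Lemma 1*

Put $t(\alpha)=\tau(p_\alpha)$. Every $F$ near $p_\alpha$ with $F[s_\alpha]=0$ satisfies $F[g_{t(\alpha)}]=0$. The argument for (11) therefore gives
$$g_{t(\alpha)}=M_\alpha s_\alpha+e_\alpha,\qquad e_\alpha\in\mathcal C^k.$$
The scores are linearly independent and orthogonal to $\mathcal C$. So the coefficients are smooth in $\alpha$, and $M_\alpha s_\alpha=\tilde g_{p_\alpha}$.

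Differentiate in $\alpha$, and take expectations under a distribution $q$ with $\alpha(q)=\alpha$. Writing $D=\partial t/\partial\alpha^T$ and $H_q=-q[\partial s_\alpha/\partial\alpha^T]$, we obtain
$$J_qD=M_\alpha H_q.$$
The matrix $H_q$ is a Hessian, so $J_qDM_\alpha^T$ is symmetric. For $q=p=p_\alpha$, the information identity gives $J_pDM_\alpha^T=S_p$. Thus $J_qJ_p^{-1}S_p=J_qDM_\alpha^T$ is symmetric. □

### A.2. *Proof of Theorem 2*

That (i) implies (ii) follows by fixing $\eta$.

Under (ii), index the submodel by $t$, so that $\alpha(q)=\tau(q)$. Lemma 1 gives symmetry for $q\in U_t$ near $p$, and linearity extends it to all $q\in\Lambda_t$. This proves (iii). Here $D=I$, so $M_\alpha^T=J_p^{-1}S_p$, and the score is
$$s(p)=N_p\tilde g_p,\qquad N_p=J_p^TS_p^{-1}.\tag{13}$$
The submodels with $\eta$ fixed are therefore the integral manifolds of (13), which proves the uniqueness statement.

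**(iii) implies (i).** In the coordinates $\log p$, the set $\mathcal P$ is a submanifold of $\mathbb R^\Omega$ with tangent space $\mathcal S_p$. The components of (13) define vector fields $\xi_1,\dots,\xi_k$ with $\xi_a\tau_b=\delta_{ab}$.

Modulo the fixed space $\mathcal C^k$, we have $s(p)=N_pg_{\tau(p)}$. So, for $q$ in the level set of $p$, the derivative of $s_b$ along $\xi_a$ has $q$-expectation $-(N_pJ_q)_{ba}$. By (iii), the matrix
$$N_pJ_q=N_p(J_qJ_p^{-1}S_p)N_p^T\tag{14}$$
is symmetric. The bracket $[\xi_a,\xi_b]$ thus has mean zero under every such $q$. By (11) and (12), it is a combination of $\xi_1,\dots,\xi_k$. It also annihilates $\tau$, so it is zero.

The flows of the $\xi_a$ therefore commute. Starting them from one level set gives local coordinates $(t,\eta)$ in which the score for $t$ is (13). This score lies in $\mathcal W_t^k$, so $\tau(F)$ is a stationary point of $t\mapsto F[\log p_{t,\eta}]$.

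When $F$ and $p_{t,\eta}$ both equal the base point $p$, the Hessian of this function is $-\Sigma_p^{-1}$. By continuity it remains negative definite when $t$ is restricted to a small ball, and $\eta$ and $F$ to small neighborhoods. This proves (1).

**(iv) implies (iii).** Under (4), the matrix $J_qJ_p^{-1}S_p$ is block diagonal, with symmetric blocks $S_q^0$ and $\{d_i(q)/d_i(p)\}S_p^i$.

**(iii) implies (iv).** Fix $t$, normalize at some $p\in U_t$, and write $g=g_t$.

*Step 1: commutation.* By (iii), $\mathcal B=\{J_q:q\in\Lambda_t\}$ is a linear space of symmetric matrices, and it contains $I$. For $q\in U_t$, put $R_q=J_q^{-1}S_q$. By (iii) with base point $q$, the product $BR_q$ is symmetric for every $B\in\mathcal B$. Hence $R_q$ is symmetric and commutes with $\mathcal B$.

Let $K_1,\dots,K_r$ be the common eigenspaces of $\mathcal B$, and let $K_0$ be the orthogonal complement of their sum. These spaces are mutually orthogonal, and are invariant under $\mathcal B$ and every $R_q$. So $J_q$ and $S_q=J_qR_q$ are block diagonal, and $J_q$ is scalar on each $K_i$ with $i\ge1$. It remains to show that $R_q=I$ on $K_0$.

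Let $K\subset K_0$ be any minimal non-zero $\mathcal B$-invariant subspace. A superscript $K$ will denote compression of a matrix, or projection of a vector, to $K$. The span of $I$ and one other symmetric matrix has a common eigenvector, whereas $K$ contains no common eigenvector of $\mathcal B$. Therefore
$$\dim\mathcal B^K\ge3.\tag{15}$$
The eigenspaces of $R_q^K$ are $\mathcal B$-invariant, so $R_q^K$ is scalar. Thus $S_q^K$ is proportional to $J_q^K$ for every $q\in U_t$.

*Step 2: the form of $S_q$.* For each history $h$ that precedes an assignment, choose an orthonormal basis for the functions of that assignment with mean zero under $c(\cdot\mid h)$. Multiply its members by $1_h$ to obtain functions $e_{hi}$. These span $\mathcal C$. Under every $q\in\mathcal P$ they are mutually orthogonal, with $q[e_{hi}^2]=q[1_h]$. Hence
$$S_q=q[gg^T]-\sum_{h,i}\frac{q[ge_{hi}]\,q[ge_{hi}]^T}{q[1_h]}.\tag{16}$$
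This formula extends $S_q$ to a rational function on $\Lambda_t$, homogeneous of degree one.

Group together the denominators that are proportional on $\Lambda_t$. The constants of proportionality are positive, because $p[1_h]>0$. We obtain
$$S_q^K=q[g^K(g^K)^T]-\sum_\nu Q_\nu(q)/l_\nu(q).$$
Here the $l_\nu$ are pairwise non-proportional linear forms with $l_\nu(p)>0$. Each $Q_\nu(q)$ is a positive combination of the outer products of the vectors $q[g^Ke_{hi}]$ in its group. In particular, it is positive semidefinite for every $q\in\Lambda_t$.

*Step 3: there are no poles.* Linear dependence of $S_q^K$ and $J_q^K$ is a system of rational identities in $q$. These hold on an open cone in $\Lambda_t$, and hence identically. Multiply them by $l_\nu$ and restrict to the hyperplane $\Gamma=\{l_\nu=0\}$. It follows that $Q_\nu(q)$ and $J_q^K$ are linearly dependent for all $q\in\Gamma$.

Suppose $Q_\nu$ is not identically zero on $\Gamma$. Then $J_q^K$ is positive or negative semidefinite for a dense set of $q\in\Gamma$, and so for all $q\in\Gamma$. A linear space of semidefinite matrices has dimension at most one, because the trace is injective on it. Since $\Gamma$ has codimension one, $\dim\mathcal B^K\le2$. This contradicts (15).

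Thus $Q_\nu$ vanishes on $\Gamma$, as does each vector $q[g^Ke_{hi}]$ in its group. By the normalization, these vectors also vanish at $p\notin\Gamma$. They therefore vanish on all of $\Lambda_t$, and
$$q[g^Ke]=0\quad(e\in\mathcal C),\qquad S_q^K=q[g^K(g^K)^T].\tag{17}$$

*Step 4: the constant of proportionality.* By (17), $S_q^K$ is linear in $q$. By (15), $J_q^K$ has two entries $j_1(q)$ and $j_2(q)$ that are independent linear forms. The corresponding entries $\sigma_1,\sigma_2$ of $S_q^K$ satisfy $\sigma_1j_2=\sigma_2j_1$, so $j_1$ divides $\sigma_1$. The ratio of $S_q^K$ to $J_q^K$ is therefore constant, and evaluation at $p$ shows that it is one.

We have shown that $R_q^K=I$ for every minimal invariant $K\subset K_0$. Each eigenspace of $R_q$ in $K_0$ is $\mathcal B$-invariant, and so contains such a $K$. Hence $R_q=I$ on $K_0$. □

### A.3. *Proof of Theorem 3*

If $k=1$, condition (iii) is automatic. Sufficiency of (b) and (c) was proved in Section 4.

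Suppose then that $k\ge2$ and that $\tau$ is locally robust. Since no level set splits, (4) has a single block. The space $K_0$ is a sum of minimal invariant subspaces, so the first identity in (17) holds on $K_0$, and the second then follows from (16). Every $p\in U$, with $t=\tau(p)$, therefore satisfies one of the following.

**(R)** The matrix $J_qJ_p^{-1}$ is scalar for every $q\in\Lambda_t$.

**(M)** For every $q\in\Lambda_t$, we have $J_qJ_p^{-1}S_p=q[\tilde g_p\tilde g_p^T]$, and $q[\tilde g_pe]=0$ for all $e\in\mathcal C$.

Both conditions are closed in $U$, since $\Lambda_t$ varies continuously. If both held at $p$, then after normalization $S_q=J_q$ would be scalar throughout $U_t$, and $U_t$ would split. Since $U$ is connected, one of the two conditions holds everywhere.

*Case (R).* Choose a smooth local section $t\mapsto p_t\in U_t$, and write $J=J_{p_t}$. Define
$$u_t=-k^{-1}\sum_{a,b}(J^{-1})_{ab}\,\partial_ag_{t,b}.$$
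By (R) and (11),
$$\partial_ag_{t,b}\equiv-J_{ba}u_t\pmod{\mathcal W_t},\qquad p_t[u_t]=1.$$
Let $\mathcal A_t=\mathcal W_t+\operatorname{span}(u_t)$. The derivatives of any smooth section of $\mathcal W_t$ lie in $\mathcal A_t$. Differentiating again and comparing mixed derivatives gives
$$J_{ba}\,\partial_{a'}u_t\equiv J_{ba'}\,\partial_au_t\pmod{\mathcal A_t}\qquad\text{for all }a,a',b.$$
Distinct columns of $J$ are linearly independent, and $k\ge2$. Hence $\partial_au_t\in\mathcal A_t$ for every $a$, so $\mathcal A_t$ is locally constant.

Fix $p=p_{t_0}$, and take $a_0=u_{t_0}$ and $a_j=g_{t_0,j}$. For $F$ near $p$, the space $\mathcal W_{\tau(F)}$ is the kernel of $F$ on $\mathcal A_{t_0}$. This kernel determines, and is determined by, the ratios $F[a_j]/F[a_0]$. These ratios thus have the same level sets as $\tau$. Their derivative at $p$ along $s$ is $p[g_{t_0}s]$, which has rank $k$. This proves (b).

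*Case (M).* Fix $p$, put $w=\tilde g_p$, and note that (M) and (11) give (5). Let $(p_t)$ be the submodel through $p$ obtained by fixing $\eta$ in a local robust parametrization, and let $s$ be its score. By (13), (14) and (M),
$$q[\partial_as_b+s_as_b]=0\qquad(q\in U_t).$$
So the function $(\partial_a\partial_bp_t)/p_t=\partial_as_b+s_as_b$ lies in $\mathcal W_t$. It also lies in $\mathcal S_{p_t}$, because $\mathcal P$ is open in an affine space.

By (12), the second derivatives of $p_t$ lie in the span of its first derivatives. The submodel is thus an open piece of an affine space, which must be $\{p(1+\beta^Tw)\}$.

At the member with index $\beta$, the components of $w/(1+\beta^Tw)$ span $\mathcal W_t$ modulo $\mathcal C$. A distribution $F$ near $p$ therefore has the same effect as this member exactly when $F[w/(1+\beta^Tw)]=0$, that is, when $\beta=\beta(F)$. This proves (c). □

### A.4. *Proof of Theorem 4*

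Work in a neighborhood on which (E) holds, and let $p,q\in U_t$. By (13) and (14), inequality (10), with truth $q$ and the nuisance value of $p$, is equivalent to
$$q[\tilde g_p\tilde g_p^T]\le J_qJ_p^{-1}S_p.\tag{18}$$
Normalize at $p$, and write $\tilde g_q=g_t-e$ with $e\in\mathcal C^k$. Then (18) gives
$$0<S_q\le q[g_tg_t^T]\le J_q.$$
The eigenvalues of $J_q^{-1}S_q$ therefore lie in $(0,1]$, and this matrix is symmetric by Theorem 2. Exchanging $p$ and $q$ in (18) gives
$$I+p[ee^T]\le J_q^{-1}S_q.$$
Hence $e=0$ and $J_q=S_q=q[g_tg_t^T]$. By linearity in $q$, condition (M) holds at every $p$. The argument for Case (M) in Section A.3 used neither $k\ge2$ nor the absence of splitting, so $\tau$ is locally equivalent to a vector of mixture weights.

Conversely, the score in (7) is $s=w/(1+\beta^Tw)$, and $\partial s/\partial\beta^T=-ss^T$ identically. Thus (10) holds with equality. □
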